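\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{exa}[theo]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title[Slow transients]{Slow transients of multiplicatively interacting point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the multiplicative spiking networks of Cardanobile and Rotter reach equilibrium, assuming that the recurrent coupling is negative definite and that the rate equation has a positive fixed point. The rate equation then predicts exponential relaxation. We prove that the expected rates converge to the fixed point with error $O(t^{-1/2})$, and that no faster order is valid for all weights, even for one neuron with one excitatory Poisson input. From a deterministic initial rate, this neuron relaxes exponentially only if the ratio of its two logarithmic weights is rational. Otherwise the error exceeds $\exp(-Ct^{1/3})$ at arbitrarily large times, and we compute the sharp constant. For $n$ neurons with $m$ inputs, deterministic initial rates and almost all input weights, the law of the spike pattern observed from time $t$ until every neuron has fired is at total variation distance $\exp(-t^{m/(m+2n)+o(1)})$ from its limit.
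\end{abstract}

\maketitle

\section{Introduction}

A rate description of a spiking network is expected to tell us where the activity settles and how long this takes. For the linear processes of Hawkes~\cite{Haw71} the expected rates obey a closed equation, which answers both questions. Inhibition requires a nonlinear model, and then the equation no longer closes. Cardanobile and Rotter~\cite{CR10} proposed a model in which each spike of unit $j$ multiplies the rate $\lambda_a$ of unit $a$ by a weight $w_{aj}>0$. Neglecting covariances, they arrived at the rate equation
\begin{equation}\label{rateode}
\frac{dy_a}{dt}=y_a\sum_j y_j\log w_{aj}.
\end{equation}
In their simulations $\E\lambda_a(t)$ approached a fixed point of~\eqref{rateode}, and they left the proof open. They also saw that a neuron started from a deterministic rate oscillates around the predicted trajectory, and that a warm-up period suppresses the oscillation. They singled out such transients as a further open problem.

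Here we show that these transients put a limit on any convergence theorem for the model. We work in a setting that is favourable to the rate equation: the recurrent coupling is negative definite and there is a positive fixed point $y^*$, so that all positive solutions of~\eqref{rateode} converge exponentially fast. For deterministic initial rates we obtain the following.
\begin{enumerate}
\item The expected rates converge to $y^*$ with error $O(t^{-1/2})$ (Theorem~\ref{thm:universal}). No bound of smaller order holds for all weights, even if the constant may depend on them (Theorem~\ref{thm:liouville}).
\item Consider one neuron with self-inhibition $e^{-\alpha}$ and one excitatory input of rate $1$ and weight $e^{\theta\alpha}$. For every irrational $\theta$,
\[
\limsup_{t\to\infty}\frac{\log|\E\lambda(t)-y^*|}{t^{1/3}}
=-6\pi^2\Big(\frac1{2\alpha}\liminf_{k\to\infty}k\operatorname{dist}(k\theta,\Z)\Big)^{2/3}
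\]
(Theorem~\ref{thm:lagrange}). For rational $\theta$ the relaxation is exponential.
\item In a network of $n$ neurons with $m$ inputs, record the spikes from time $t$ until every neuron has fired. For almost all input weights, the law of this pattern is at distance $\exp(-t^{m/(m+2n)+o(1)})$ from its limit (Theorem~\ref{thm:network}).
\end{enumerate}
The lower bounds for expected rates are proved for a single neuron with excitatory input. For general networks our lower bound concerns spike patterns.

The cause is the same in all cases. Recurrent spikes move the vector of logarithmic rates along a lattice, so they cannot change its position modulo this lattice. This position, which we call the phase, performs a random walk on a torus driven by the input alone.

Random walks generated by finitely many rotations were analysed by Su~\cite{Su98}, Hensley and Su~\cite{HS04}, and Prescott and Su~\cite{PS04}, who obtained polynomial bounds on the discrepancy. This is the closest earlier work, and our use of Dirichlet's theorem and of badly approximable matrices follows theirs. What has to be added is how strongly each harmonic of the phase shows in the spikes and in the rates. Stability of nonlinear Hawkes processes is treated in~\cite{BM96} for Lipschitz transfer functions and in~\cite{BJKN25} for exponential ones. A single unit with deterministic drive is the self-correcting process of~\cite{IW79}. We do not know of an earlier result on the speed of convergence for the Poisson-driven networks of~\cite{CR10}.

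The plan is the following. Section~\ref{sec:def} introduces the phase and proves convergence of the expected rates. Section~\ref{sec:SPI} is devoted to the single neuron and Section~\ref{sec:networks} to networks. In Section~\ref{sec:outlook} we return to the warm-up protocol and list open questions. Three longer derivations are given in the Appendix.

\section{Definition of the process and the hidden phase}\label{sec:def}

\subsection{Networks with Poisson input}

Let $P$ be a set of $m\ge1$ input units and $R$ a set of $n\ge 1$ recurrent units. Each $p\in P$ has a constant rate $\lambda_p>0$, and we choose the unit of time so that $\sum_p\lambda_p=1$. With $\ell_{aj}=\log w_{aj}$ and independent standard Poisson processes $Y_j$, the spike counts and the rates are defined by
\[
N_j(t)=Y_j\Big(\int_0^t\lambda_j(s)\,ds\Big),\qquad
\lambda_a(t)=\lambda_a(0)\exp\Big(\sum_j\ell_{aj}N_j(t)\Big),
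\]
for $j\in P\cup R$ and $a\in R$. We write $N=\sum_jN_j$ for the total count and $\Lambda=\sum_j\lambda_j\ge1$ for the total rate. Subscripts $P$ and $R$ denote the corresponding vectors. The matrix $(\ell_{aj})$ splits into an $n\times n$ block $\mathcal L_R$ and an $n\times m$ block $\mathcal L_P$.

\begin{assum}\label{ass}
We have $u\cdot\mathcal L_Ru<0$ for all $u\ne0$. Moreover, with the gain matrix $G:=-\mathcal L_R^{-1}\mathcal L_P$, all components of $y^*:=G\lambda_P$ are positive.
\end{assum}

This assumption is in force throughout. It requires neither symmetry nor weak coupling. Along~\eqref{rateode}, the function $\sum_a(y_a-y_a^*\log y_a)$ has derivative $(y-y^*)\cdot\mathcal L_R(y-y^*)$, so every positive solution tends to $y^*$ exponentially fast; see~\cite{Goh77}.

We denote by $|\cdot|$ the maximum norm and by $\|\cdot\|$ the distance to the integer lattice in this norm. The initial rates are deterministic, or have a law with compact support in $(0,\infty)^n$. Positive constants $c,C$ may depend on the network and on this law, and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

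\subsection{The phase}

A convenient Markov state is
\begin{equation}\label{state}
X(t):=\mathcal L_R^{-1}\log\lambda_R(t)=X(0)+N_R(t)-GN_P(t).
\end{equation}
We call $X(t)$ modulo $\Z^n$ the \emph{phase}. For $k\in\Z^n$ put
\[
e_k(x)=e^{-2\pi ik\cdot x},\qquad
z_k=\sum_p\lambda_pe^{2\pi i(G^\top k)_p},\qquad D_k=1-\Re z_k .
\]
The integer vector $N_R(t)$ drops out of $e_k(X(t))$, and the components of $N_P(t)$ are independent Poisson variables. This proves

\begin{prop}
The harmonics of the phase satisfy
\begin{equation}\label{harmonic}
\E_xe_k(X(t))=e_k(x)e^{(z_k-1)t}.
\end{equation}
Their damping rates obey $D_k\asymp\|G^\top k\|^2$, and $z_k=1$ whenever $D_k=0$.
\end{prop}

Apart from its phase, the network forgets its initial state quickly. The following estimates are derived in Appendix~\ref{app:stab}.

\begin{prop}\label{prop:stab}
The process does not explode. There are $\beta>1$ and a locally bounded function $W\ge1$ with $W(x)\ge ce^{c|x|}$ such that:
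\begin{enumerate}[(i)]
\item $\E_xW(X(t))\le CW(x)$ for all $t\ge0$;
\item if $x-x'\in\Z^n$, the processes started from $x$ and $x'$ can be coupled so that
$\mathbb P[X(t)\ne X'(t)]\le Ce^{-ct}(W(x)+W(x'))$;
\item $\E_x[\Lambda(t)\beta^{N(t)}]\le Ce^{Ct}W(x)^{1/2}$ for all $t\ge1$.
\end{enumerate}
\end{prop}

\subsection{Expectations}

To estimate the expected rates we speed up time, as in the kinetic uncertainty relation of~\cite{DB19}. Fix $t\ge1$. Multiplying all rates by $\sigma\ge1$ changes the law of the spikes in $[0,t]$ by the density $Z_\sigma=\sigma^{N(t)}\exp(-(\sigma-1)\int_0^t\Lambda)$. Hence
\[
\E f(X(\sigma t))=\E[f(X(t))Z_\sigma].
\]
By (iii) and dominated convergence, this shows first that $\E\lambda_R$ is right-continuous at $t$. In view of~\eqref{state}, the right derivative of $\E X$ at $t$ is therefore $\E\lambda_R(t)-y^*$.

The martingale $\mathcal M=N-\int_0^\cdot\Lambda$ satisfies $\E\mathcal M(t)^2=\E N(t)\le Ct$, by~\eqref{state} and~(i). In particular $\int_0^t\Lambda$ is square integrable. Since $|Z_\sigma-1|\le(\sigma-1)(N(t)+\int_0^t\Lambda)\sigma^{N(t)}$, estimate (iii) allows us to take $f(x)=x$ and to differentiate at $\sigma=1$. The result is
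\[
t\,(\E\lambda_R(t)-y^*)=\E[X(t)\mathcal M(t)].
\]
As $\E|X(t)|^2$ is bounded, the Cauchy--Schwarz inequality gives the convergence observed in~\cite{CR10}.

\begin{theo}\label{thm:universal}
Under Assumption~\ref{ass}, $|\E\lambda_R(t)-y^*|\le Ct^{-1/2}$ for all $t\ge1$.
\end{theo}

Compared with the prediction of the rate equation this bound looks very poor. We now show that it is optimal.

\section{The stochastic perfect integrator}\label{sec:SPI}

The stochastic perfect integrator (SPI) of~\cite{CR10} is a single neuron with self-inhibition $q=e^{-\alpha}<1$ and excitatory input. We allow $m$ inputs with weights $w_p>1$, so that Assumption~\ref{ass} holds. The rate of the neuron is denoted by $r(t)$, and $r(0)=r_0>0$ is deterministic.

\subsection{Solution of the moment equation}

Put $\varphi(s)=\sum_p\lambda_pw_p^s$ and $s_k=2\pi ik/\alpha$. Then $y^*=\varphi'(0)/\alpha$ and $z_k=\varphi(s_k)$. The generator $\mathcal A$ acts on powers by
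\begin{equation}\label{moments}
\mathcal Ar^s=(\varphi(s)-1)r^s-(1-q^s)r^{s+1}.
\end{equation}
For positive integers $s$ this is the moment equation of~\cite{CR10}. In Appendix~\ref{app:exp} we solve it by passing to complex $s$, with the following outcome.

\begin{prop}\label{prop:exp}
Let $\mathcal K=\{k\in\Z\setminus\{0\}:\Re z_k>\varphi(-1/2)\}$. Locally uniformly in $r_0$,
\begin{equation}\label{expansion}
\E r(t)=y^*+\sum_{k\in\mathcal K}c_ke^{(z_k-1)t}+O(e^{-ct}),
\end{equation}
where, with the principal branch of the power,
\[
c_k=\frac{\pi(z_k-1)}{\alpha\sin\pi s_k}\Big(\frac{r_0}{z_k}\Big)^{s_k}
\prod_{j\ge1}\frac{z_k-\varphi(-j)}{z_k-\varphi(s_k-j)}.
\]
Uniformly in $k\in\mathcal K$,
\begin{equation}\label{size}
|c_k|\asymp|z_k-1|\exp\Big(-\frac{2\pi}{\alpha}\big(\pi|k|-k\arg z_k\big)\Big).
\end{equation}
\end{prop}

So every slowly damped harmonic is present in the expected rate. Note that $|\arg z_k|<\pi/2$ for $k\in\mathcal K$, whence $\sum|c_k|<\infty$.

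\begin{exa}\label{exa}
The simulation in~\cite[Section~3.1]{CR10} has $q=0.01$ and one input of weight $1.2$ and rate $50\,\mathrm s^{-1}$. The rate equation relaxes at $50\log1.2\approx9.1\,\mathrm s^{-1}$. The terms $k=\pm1$ of~\eqref{expansion} form an oscillation of about $2$\,Hz which is damped at only $1.5\,\mathrm s^{-1}$. The gain $\log1.2/\log100$ is irrational, so there are higher harmonics with arbitrarily weak damping.
\end{exa}

\subsection{Transient regime of the SPI}

Let $m=1$, and denote the gain $\log w_p/\alpha$ by $\theta$. Put
\[
d_k=\|k\theta\|,\qquad \nu=\nu(\theta)=\liminf_{k\to\infty}kd_k .
\]
By Hurwitz's theorem $\nu\le1/\sqrt5$, with equality for the golden ratio. For irrational $\theta$ the lower limit is attained along the denominators of the convergents~\cite{Sch80}.

\begin{theo}\label{thm:lagrange}
Consider the SPI with one input, started from any $r_0>0$. If $\theta$ is rational, then $\E r(t)-y^*=O(e^{-ct})$. If $\theta$ is irrational, then
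\[
\limsup_{t\to\infty}\frac{\log|\E r(t)-y^*|}{t^{1/3}}
=-6\pi^2\Big(\frac{\nu(\theta)}{2\alpha}\Big)^{2/3}\ge-\frac{6\pi^2}{(20\alpha^2)^{1/3}} .
\]
\end{theo}

\begin{proof}
For rational $\theta$ the $z_k$ take finitely many values, and $c_k=0$ if $z_k=1$. This gives the first claim.

Let $\theta$ be irrational. The terms $j$ and $-j$ of~\eqref{expansion} are conjugate. Since $z_j=e^{2\pi ij\theta}$, by~\eqref{size} their modulus $b_j(t)$ satisfies, for $j\ge1$,
\begin{equation}\label{mode}
b_j(t)\asymp d_j\exp\big(-(1+O(d_j))\psi_j(t)\big),\qquad
\psi_j(t):=2\pi^2\Big(\frac j\alpha+td_j^2\Big).
\end{equation}
Fix a small $\varepsilon>0$. For any $\eta>0$ the terms with $d_j>\eta$ can be absorbed into the exponential remainder, and we discard them. Choose $\eta$ so small that, for all remaining $j$, the term $O(d_j)$ has modulus at most $\varepsilon$ and $jd_j\ge(1-\varepsilon)\nu$. Since $\psi_j\ge2\pi^2j/\alpha$, every set $S$ of remaining indices satisfies
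\begin{equation}\label{sum}
\sum_{j\in S}b_j(t)\le C_\varepsilon\exp\Big(-(1-2\varepsilon)\inf_{j\in S}\psi_j(t)\Big).
\end{equation}
The inequality of arithmetic and geometric means gives $\psi_j(t)\ge6\pi^2(jd_j/2\alpha)^{2/3}t^{1/3}$. Letting $\varepsilon\to0$, we obtain the upper bound in the theorem.

For the lower bound, let $k\to\infty$ along any sequence such that $kd_k\to\nu$ and $k$ is coprime to the integer nearest to $k\theta$. We may assume $kd_k\le1$. Put
\[
\kappa=\frac{3\pi^2}\alpha,\qquad t_k=\frac k{2\alpha d_k^2},\qquad I_k=[t_k,t_k+1/d_k].
\]
For $t\in I_k$, formula~\eqref{mode} gives
\begin{equation}\label{bracket}
b_k(t)\asymp d_ke^{-\kappa k},\qquad
\psi_j(t)\ge\kappa k\Big[\frac23\,\frac jk+\frac13\,\frac{d_j^2}{d_k^2}\Big].
\end{equation}
The exponential remainder is $o(b_k(t))$ on $I_k$. We claim that the same holds for the sum of the $b_j(t)$ over the remaining $j\ne k$.

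Suppose first that $\nu>0$, so that $\nu_0:=\inf_{j\ge1}jd_j>0$. If $0<|j-k|\le\nu_0k/3$, then $d_j\ge d_{|j-k|}-d_k\ge3/k-d_k\ge2d_k$, and the bracket in~\eqref{bracket} is at least $4/3$. For the other $j\ne k$ and large $k$ we have $d_j/d_k\ge(1-2\varepsilon)k/j$. The bracket is then at least $(1-2\varepsilon)^2(\frac23\rho+\frac13\rho^{-2})$, where $\rho=j/k$ satisfies $|\rho-1|>\nu_0/3$. The function $\frac23\rho+\frac13\rho^{-2}$ is strictly convex with minimum $1$ at $\rho=1$. So the bracket is always at least $1+\delta$, with $\delta>0$ independent of the small number $\varepsilon$. The claim follows from~\eqref{sum} and $d_k\ge\nu_0/k$.

Suppose now that $\nu=0$. For the multiples $j=lk\le1/(2d_k)$ we have $d_j=ld_k$, and the bracket is at least $l$. Those with $l\ge2$ contribute at most $Cd_k\sum_{l\ge2}le^{-(1-\varepsilon)l\kappa k}=o(b_k(t))$. If $j\le1/(2d_k)$ is not a multiple of $k$, coprimality gives $d_j\ge1/k-jd_k/k\ge1/(2k)$, whence $\psi_j(t)\ge\kappa/(12d_k)$. This last bound also holds for $j>1/(2d_k)$. By~\eqref{sum} these indices contribute $O(e^{-c/d_k})$, which is $o(b_k(t))$ because $k=o(1/d_k)$. The claim is proved.

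As $t$ runs through $I_k$, the argument of the $k$th term changes by $\sin(2\pi d_k)/d_k$, which exceeds $\pi$ for large $k$. This term is thus real at some $t\in I_k$, and at that time
\begin{equation}\label{peak}
|\E r(t)-y^*|\ge c\,d_ke^{-\kappa k}\ge c\,t^{-1/2}e^{-\kappa k}.
\end{equation}
Finally, $t/t_k\to1$ and $\kappa k/t_k^{1/3}=6\pi^2(kd_k/2\alpha)^{2/3}$. This gives the lower bound.
\end{proof}

Estimate~\eqref{peak} also settles the optimality of Theorem~\ref{thm:universal}. Let $h$ be any positive function with $h(t)\to0$. For each $k$ choose $0<\delta_k<k^{-2}$ so small that $h(t)\le e^{-k^2}$ for all $t\ge k/(2\alpha\delta_k^2)$. The irrational $\theta>0$ for which $|k\theta-l|<\delta_k$ holds for infinitely many reduced fractions $l/k$ form a dense $G_\delta$ set. Along these fractions $kd_k\to0$. So~\eqref{peak} applies, and its right hand side is at least $ce^{k^2-\kappa k}h(t)t^{-1/2}$. We have proved the following.

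\begin{theo}\label{thm:liouville}
Fix $q\in(0,1)$ and a positive function $h$ with $h(t)\to0$. For a dense $G_\delta$ set of input weights in $(1,\infty)$ and every $r_0>0$, the SPI with one input satisfies
\[
\limsup_{t\to\infty}\frac{|\E r(t)-y^*|}{h(t)\,t^{-1/2}}=\infty .
\]
\end{theo}

\subsection{Several inputs}

Additional inputs do not restore exponential relaxation. The coefficient $c_k$ depends on $r_0$ only through the factor $r_0^{s_k}$, and these functions are orthonormal on $[q,1]$ for the probability measure $dr_0/(\alpha r_0)$. For positive $k\in\mathcal K$, Proposition~\ref{prop:exp} and $|z_k-1|\ge D_k$ therefore give
\[
\sup_{q\le r_0\le1}|\E r(t)-y^*|\ge cD_ke^{-Ck-tD_k}-Ce^{-ct}.
\]
If $G$ has an irrational entry, Dirichlet's theorem on simultaneous approximation provides infinitely many $k$ with $0<D_k\le Ck^{-2/m}$. At the time $t=k/D_k$ we have $D_k\ge1/t$ and $k\le Ct^{m/(m+2)}$. This proves

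\begin{prop}\label{prop:several}
Consider the SPI with $m$ excitatory inputs, and let some $\log w_p/\alpha$ be irrational. Then there are arbitrarily large $t$ with
\[
\sup_{q\le r_0\le1}|\E r(t)-y^*|\ge\exp(-Ct^{m/(m+2)}).
\]
\end{prop}

Theorem~\ref{thm:network} below gives an upper bound with the same exponent, up to $o(1)$, for almost all weights.

\section{Network relaxation}\label{sec:networks}

We return to a general network satisfying Assumption~\ref{ass}, with connections of both signs. We measure its distance from equilibrium by what can be seen in a short recording.

\subsection{Convergence of spike patterns}

\begin{defi}
The spike pattern at time $t$ consists of the labels and the times, measured from $t$, of all input and recurrent spikes after $t$, up to the first moment at which every recurrent unit has fired. Its law is denoted by $\mathcal S_t$.
\end{defi}

If unit $a$ is silent in $(t,t+T]$, then $X_a(t)-X_a(t+T)$ equals the increment of $(GN_P)_a$. This increment is at least $y_a^*T/2$, except with probability $e^{-cT}$. By Proposition~\ref{prop:stab}(i), uniformly in $t$,
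\begin{equation}\label{window}
\mathbb P[\text{the pattern at time $t$ lasts longer than }T]\le Ce^{-cT}.
\end{equation}

The next result, derived in Appendix~\ref{app:trig}, says that after a time $T$ the initial state matters essentially only through its harmonics of order $O(T)$.

\begin{prop}\label{prop:trig}
Let $T\ge2$ be an integer. Let $\Phi_t$ be either a rate $\lambda_a(t)$, or a fixed measurable function, of modulus at most $1$, of the spikes in $(t,t+T]$ with times measured from $t$. Then there are coefficients $|f_k|\le C$ such that
\[
\Big|\E_x\Phi_T-\sum_{|k|\le BT}f_ke_k(x)\Big|\le Ce^{-cT}W(x),\qquad x\in\mathbb R^n.
\]
The constants $B,c,C$ do not depend on $T$ or $\Phi$.
\end{prop}

For $t\ge T$ we apply the Markov property at time $t-T$. By~\eqref{harmonic} and Proposition~\ref{prop:stab}(i),
\[
\E\Phi_t=\sum_{|k|\le BT}f_k\,\E e_k(X(0))\,e^{(z_k-1)(t-T)}+O(e^{-cT}).
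\]
The terms with $D_k=0$ do not depend on $t$, and the others tend to zero. By~\eqref{window}, a bounded function of the spike pattern can be replaced by such a $\Phi_t$ at a cost $O(e^{-cT})$. Since $T$ is arbitrary, $\mathcal S_t$ is Cauchy in total variation. Call its limit $\mathcal S_\infty$; it may depend on the initial law. Put
\[
\Delta(t)=\sup_{|\Psi|\le1}\Big|\int\Psi\,d\mathcal S_t-\int\Psi\,d\mathcal S_\infty\Big|.
\]
We compare the times $t$ and $t'$, let $t'\to\infty$, and identify the limit of the rates by Theorem~\ref{thm:universal}. For all integers $2\le T\le t$ this yields
\begin{equation}\label{upper}
\Delta(t)+|\E\lambda_R(t)-y^*|\le Ce^{-cT}
+C\sum_{|k|\le BT,\ D_k>0}|\E e_k(X(0))|\,e^{-(t-T)D_k}.
\end{equation}

\subsection{Reading the phase from the spikes}

For a lower bound we need a bounded function of the pattern that detects a given harmonic. Let $\tau_a$ be the first spike of unit $a$ after $t$, and put
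\[
S_a=\int_t^{\tau_a}\prod_jw_{aj}^{N_j(s)-N_j(t)}\,ds .
\]
This is a function of the pattern alone. On the other hand, $\mathcal E_a:=\lambda_a(t)S_a$ equals $\int_t^{\tau_a}\lambda_a$. For $t=0$ it is the first point of $Y_a$. By the Markov property, for every $t$ the $\mathcal E_a$ are independent standard exponential variables, independent of $X(t)$.

Given $k$, let $\omega=-2\pi(\mathcal L_R^{-1})^\top k$, so that $e_k(X(t))=\prod_a\lambda_a(t)^{i\omega_a}$. The statistic
\[
\Psi=\prod_aS_a^{-i\omega_a}=e_k(X(t))\prod_a\mathcal E_a^{-i\omega_a}
\]
has modulus one. If $X(0)=x$, its expectation is exactly
\[
\int\Psi\,d\mathcal S_t=e_k(x)\,e^{(z_k-1)t}\prod_a\Gamma(1-i\omega_a).
\]
If $D_k>0$, it follows that $\int\Psi\,d\mathcal S_\infty=0$. Moreover $|\Gamma(1-i\omega_a)|^2=\pi\omega_a/\sinh\pi\omega_a\ge e^{-\pi|\omega_a|}$. We thus obtain

\begin{prop}\label{prop:lower}
For deterministic initial rates, every $t\ge0$ and every $k$ with $D_k>0$,
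\[
\Delta(t)\ge\exp(-C|k|-tD_k),
\]
where $C$ depends only on $\mathcal L_R$.
\end{prop}

\subsection{The relaxation exponent}

Let $d$ be the largest number of rows of $G$ that are linearly independent over $\mathbb Q$ modulo $\mathbb Q^m$. Thus $d=0$ exactly when $G$ is rational. Recall that $G$ is \emph{badly approximable} if $\|G^\top k\|\ge c|k|^{-n/m}$ for all $k\ne0$. Such matrices exist for all $n,m$~\cite{Sch80}, and by adding an integer matrix one can arrange that $y^*$ is positive.

\begin{theo}\label{thm:network}
Let Assumption~\ref{ass} hold, let the initial rates be deterministic, and put $\gamma=m/(m+2n)$.
\begin{enumerate}
\item If $G$ is rational, then $\Delta(t)+|\E\lambda_R(t)-y^*|\le Ce^{-ct}$ for $t\ge1$.
\item Otherwise $\Delta(t)\ge\exp(-Ct^{m/(m+2d)})$ for all $t\ge1$.
\item Fix $\mathcal L_R$ and the input rates. For Lebesgue-almost every $\mathcal L_P$ such that $y^*$ is positive,
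\[
\Delta(t)=\exp(-t^{\gamma+o(1)}),\qquad|\E\lambda_R(t)-y^*|\le\exp(-t^{\gamma-o(1)}).
\]
\item If $G$ is badly approximable, then $-\log\Delta(t)\asymp t^\gamma$ for large $t$.
\end{enumerate}
\end{theo}

\begin{proof}
If $G$ is rational, the positive $D_k$ are bounded away from zero, and (1) follows from~\eqref{upper} with $T=\lfloor t/2\rfloor$.

For (2), consider the vectors $k\ne0$ supported on $d$ independent rows. All of them have $D_k>0$. By Dirichlet's pigeonhole argument, for each integer $H\ge1$ one of them satisfies $|k|\le H^{m/d}$ and $\|G^\top k\|\le1/H$. Take $H=\lceil t^{d/(m+2d)}\rceil$ and apply Proposition~\ref{prop:lower}.

Suppose now that $\|G^\top k\|\ge c|k|^{-\tau}$ for all $k\ne0$. Then $d=n$, and~\eqref{upper} with $T=\lfloor t^{1/(1+2\tau)}\rfloor$ gives the bound $C\exp(-ct^{1/(1+2\tau)})$. Together with (2), the case $\tau=n/m$ is (4). Finally, the matrices in a unit cube with $\|G^\top k\|<|k|^{-\tau}$ have measure at most $(2|k|^{-\tau})^m$. By the Borel--Cantelli lemma, almost every $G$ satisfies our supposition for every $\tau>n/m$. Since $\mathcal L_P\mapsto G$ is a linear isomorphism, (3) follows.
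\end{proof}

\section{Discussion and outlook}\label{sec:outlook}

\subsection{Summary}

Under Assumption~\ref{ass} the rate equation predicts the limit of the expected rates correctly, but it does not predict the speed of convergence. The best order valid for all weights is $t^{-1/2}$. From a deterministic start, spike patterns relax exponentially exactly when the gain matrix is rational. For almost all input weights they relax like a stretched exponential, with an exponent that depends only on the number of neurons per input and tends to zero as this number grows.

These statements are asymptotic, and the slow terms need not be large. By~\eqref{size}, their amplitude in the SPI contains the factor $e^{-2\pi^2|k|/\alpha}$. They are easiest to observe with strong self-inhibition, as in Example~\ref{exa}.

\subsection{Warm-up and the adiabatic regime}

The estimates indicate what a warm-up achieves. If the initial phase is uniformly distributed, the sum in~\eqref{upper} vanishes. Rates and patterns then converge exponentially for all weights satisfying Assumption~\ref{ass}. A warm-up of duration $t_0$ from a deterministic state multiplies the modulus of the $k$th harmonic by $e^{-t_0D_k}$. In the protocol of~\cite{CR10}, with $15$\,s of input at $25.26\,\mathrm s^{-1}$, the first harmonic is reduced by a factor of about $10^{-5}$, which is consistent with the disappearance of the oscillation reported there. By~\eqref{harmonic}, however, no finite warm-up removes any harmonic completely.

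\subsection{Open questions}

For $n\ge2$ we have not shown that the expected rates attain the exponent $m/(m+2n)$. They need not do so in every architecture: for uncoupled neurons each rate has the exponent of the case $n=1$. A lower bound for coupled networks would require a substitute for~\eqref{size}. We have also not treated networks with silent neurons, such as winner-takes-all circuits. Finally, a leak destroys the lattice structure behind the phase, and it would be interesting to know how the relaxation time grows as the leak tends to zero.

\appendix

\section{Derivation of the stability estimates}\label{app:stab}

We prove Proposition~\ref{prop:stab}. The drift estimate is a fluid limit argument in the spirit of~\cite{Dai95}, and the coupling step follows~\cite{HM11}.

\begin{proof}[Derivation of (i)]
Write $v=\mathcal L_Rx$ for the logarithmic rates, and pool the inputs into a unit $0$ with $v_0=0$. In the embedded jump chain, whose kernel we call $\mathsf K$, unit $j\in\{0\}\cup R$ fires with probability proportional to $e^{v_j}$. A spike of unit $0$ has label $p$ with probability $\lambda_p$. Put
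\[
M=\max_{j\in\{0\}\cup R}v_j,\qquad U=B_0M-y^*\cdot v,
\]
where $B_0>\sum_ay_a^*$ will be chosen large. Then $U$ is a combination of all the gaps $M-v_j$ with positive coefficients, so $U\asymp|v|$.

For a probability vector $(u_0,u)$ on $\{0\}\cup R$ let $\zeta=u-u_0y^*$. Since $y^*$ is positive, $\zeta$ does not vanish on the boundary of the simplex. By compactness there is $\delta>0$ such that $\zeta\cdot\mathcal L_R\zeta\le-2\delta$ on this boundary.

Call a path of $J$ steps \emph{regular} if no unit fires while its gap exceeds $\sqrt J$, and if at all steps the count of each input $p$ differs from $\lambda_p$ times the count of unit $0$ by at most $J^{2/3}$. By a union bound and Kolmogorov's inequality, a path is irregular with probability at most $(n+1)Je^{-\sqrt J}+mJ^{-1/3}$, whatever its starting point. We claim that, for large $J$, every regular path starting from $|v|\ge J^2$ lowers $U$ by at least $\delta J$.

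Otherwise take a sequence of counterexamples with $J\to\infty$. Interpolate linearly and divide time and space by $J$. Along a subsequence, the counts and the increments of $v$ and $M$ converge uniformly on $[0,1]$ to Lipschitz functions. Each rescaled gap converges uniformly to a nonnegative Lipschitz function or to $\infty$, and the latter happens for at least one gap. At almost every time, the derivatives $(u_0,u)$ of the limiting counts form a probability vector, and $\dot v=\mathcal L_R\zeta$. If $u_j>0$, regularity forces the limiting gap of $j$ to vanish at that time. This is a minimum of the gap, so $\dot v_j=\dot M$. A unit with infinite gap has $u_j=0$, so $(u_0,u)$ lies on the boundary of the simplex.

If $u_0>0$, then $\dot M=0$ and $u\cdot\dot v=0$. Hence
\[
\dot U=-y^*\cdot\dot v=\zeta\cdot\mathcal L_R\zeta/u_0\le-2\delta .
\]
If $u_0=0$, then $\dot M=u\cdot\dot v=\zeta\cdot\mathcal L_R\zeta\le-2\delta$. As $\dot v$ is bounded, again $\dot U\le-2\delta$ if $B_0$ is large. Integrating over $[0,1]$ contradicts the choice of the paths, and the claim follows.

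The jumps of $U$ are bounded. So for some fixed $J$, the expected change of $U$ in $J$ steps is at most $-\delta J/2$ whenever $|v|\ge J^2$. For small $\varepsilon>0$ and some $\rho<1$ this gives $\mathsf K^Je^{\varepsilon U}\le\rho^Je^{\varepsilon U}$ on that set. The function
\[
W=\sum_{j=0}^{J-1}\rho^{-j}\mathsf K^je^{\varepsilon U}\asymp e^{\varepsilon U}
\]
then satisfies $\mathsf KW\le\rho W$ there. The generator is $\mathcal A=\Lambda(\mathsf K-1)$, with $\Lambda\ge1$ locally bounded. Hence $\mathcal AW\le-cW+C$ everywhere. By Dynkin's formula with localisation, there is no explosion and
\begin{equation}\label{drift}
\E_xW(X(t))\le e^{-ct}W(x)+C.
\end{equation}
This implies (i).
\end{proof}

\begin{proof}[Derivation of (ii)]
Give both copies the same input spikes. Let their recurrent units use independent Poisson clocks until the states agree, and keep the copies together afterwards. The difference of the states stays in $\Z^n$. Put $\bar W=W(x)+W(x')$. For every $H$, the probability of meeting within time $1$ is at least some $p_H>0$ on $\{\bar W\le H\}$. Indeed, it suffices that no input spike arrives and that each copy fires exactly the boundedly many spikes leading to the coordinatewise maximum of $x$ and $x'$.

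Let $F=(1+\varepsilon\bar W)1_{x\ne x'}$. By~\eqref{drift}, for $x\neq x'$ its expectation after time $1$ is at most
\[
1-p_H1_{\bar W\le H}+\varepsilon(e^{-c}\bar W+2C).
\]
Choosing first $H$ large and then $\varepsilon$ small, we make this at most $\rho'F$ with $\rho'<1$. Iteration gives (ii).
\end{proof}

\begin{proof}[Derivation of (iii)]
Conditionally on the jump chain, the time of the $j$th spike is a sum of $j$ independent exponential variables. Write its distribution function $F_j(t)$ as an integral over a simplex and rescale the simplex by $t$. This shows that $t^{-j}F_j(t)$ is nonincreasing, so $tF_j'(t)\le jF_j(t)$. Now $F_j'(t)$ is the conditional expectation of $\Lambda(t)1_{N(t)=j-1}$. Multiplying by $\beta^{j-1}$, summing and averaging, we get
\[
t\,\E_x[\Lambda(t)\beta^{N(t)}]\le\E_x[N(t)^2\beta^{N(t)}]\le C\,\E_x\beta^{2N(t)}.
\]
By~\eqref{state}, $N(t)\le C(|x|+|X(t)|+\sum_pN_p(t))$. If $\beta$ is close enough to $1$, the Cauchy--Schwarz inequality bounds $\E_x\beta^{2N(t)}$ by
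\[
CW(x)^{1/4}\big(\E_xW(X(t))^{1/2}\big)^{1/2}e^{Ct}.
\]
Together with (i) this gives (iii).
\end{proof}

\section{Derivation of the expansion}\label{app:exp}

We prove Proposition~\ref{prop:exp}. Infinite products like those below are familiar from exponential functionals of the Poisson process~\cite{BBY04}. Reading oscillations off the imaginary poles of a Mellin transform is the method of~\cite{Fla85}.

We have $|\varphi(s)|\le\varphi(\Re s)$, and on the real line $\varphi$ is increasing and decays exponentially at $-\infty$. For $\Re z>0$ define
\begin{gather*}
Q(s)=\prod_{j\ge0}(1-q^{s+j}),\qquad
\Pi(s,z)=\prod_{j\ge0}\Big(1-\frac{\varphi(s-j)}z\Big),\\
\chi(s,z)=\frac\pi{\sin\pi s}\,\frac{Q(1)}{Q(s)}\,\frac{\Pi(0,z)}{\Pi(s,z)}\,z^{-s},
\end{gather*}
and, if also $|z|>\varphi(1/2)$,
\[
u(r,z)=\frac1{2\pi i}\int_{\Re s=1/2}\chi(s,z)\,r^s\,ds .
\]
The function $Q$ is periodic in $\Im s$, and $|z^{-s}|\le|z|^{-\Re s}e^{\pi|\Im s|/2}$. So the integrand decays at least like $e^{-\pi|\Im s|/2}$ away from its poles. This justifies the contour shifts below, with horizontal sides taken halfway between the points $s_k$.

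\subsection*{The Laplace transform}
Let $z>\varphi(3/2)$ be real. The definitions give
\[
(z-\varphi(s))\chi(s,z)=-(1-q^{s-1})\chi(s-1,z).
\]
In the strip $1/2\le\Re s\le3/2$, the only pole of the left hand side is $s=1$, with residue $-1$. By~\eqref{moments},
\[
(z-1-\mathcal A)u=\frac1{2\pi i}\Big(\int_{\Re s=1/2}-\int_{\Re s=3/2}\Big)(z-\varphi(s))\chi(s,z)r^s\,ds=r .
\]
Moreover $|u|\le Cr^{1/2}$. The rate $r(t)$ is dominated by the increasing process $r_0\prod_pw_p^{N_p(t)}$, whose $s$th moment is $r_0^se^{(\varphi(s)-1)t}$. Hence $\E r(t)$ is continuous, Dynkin's formula applies to $e^{-(z-1)t}u(r(t),z)$, and the boundary term vanishes as $t\to\infty$. We obtain
\begin{equation}\label{laplace}
u(r_0,z)=\int_0^\infty e^{-zt}\,e^t\,\E r(t)\,dt .
\end{equation}

\subsection*{Analytic continuation}
Moving the contour to $\Re s=3/2$ shows that
\begin{equation}\label{infinity}
u(r_0,z)=\frac{r_0}{z-\varphi(1)}+O(|z|^{-3/2}),\qquad|z|\to\infty,\ \Re z>0 .
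\end{equation}
Moving it to $\Re s=-1/2$, we cross a double pole at $0$ and simple poles at $s_k$, $k\ne0$. The residue of $Q(1)/Q(s)$ at each of these points is $1/\alpha$. Therefore
\begin{multline}\label{shift}
u(r_0,z)=\frac1{2\pi i}\int_{\Re s=-1/2}\chi(s,z)r_0^s\,ds
+C_q+\frac1\alpha\log\frac{r_0}z\\
+\frac1\alpha\sum_{j\ge0}\frac{\varphi'(-j)}{z-\varphi(-j)}
+\sum_{k\ne0}\frac{z-1}{z-z_k}H_k(z),
\end{multline}
where the number $C_q$ depends only on $q$, and
\[
H_k(z)=\frac\pi{\alpha\sin\pi s_k}\Big(\frac{r_0}z\Big)^{s_k}
\prod_{j\ge1}\frac{z-\varphi(-j)}{z-\varphi(s_k-j)} .
\]
On $\Re z>\varphi(-3/4)$ the product is holomorphic, and its modulus is bounded above and below uniformly in $k$ and $z$. This is because the numbers $\varphi(-j)/\varphi(-3/4)$, $j\ge1$, are smaller than one and summable. On this half-plane we thus have
\begin{equation}\label{Hk}
|H_k(z)|\asymp\exp\Big(-\frac{2\pi}\alpha(\pi|k|-k\arg z)\Big)\le e^{-\pi^2|k|/\alpha}.
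\end{equation}
Since $c_k=(z_k-1)H_k(z_k)$, this proves~\eqref{size}.

\subsection*{Inversion}
Put $c_*=r_0-y^*-\sum_{k\in\mathcal K}c_k$ and
\[
\tilde u(z)=u(r_0,z)-\frac{y^*}{z-1}-\sum_{k\in\mathcal K}\frac{c_k}{z-z_k}-\frac{c_*}z .
\]
We check from~\eqref{shift} that $\tilde u$ extends holomorphically to $\Re z>\varphi(-1/2)$. The integral is holomorphic there. In the sum over $j$ only the term $j=0$ is singular, and it equals $y^*/(z-1)$. For $k\notin\mathcal K$ we have $|z-z_k|\ge\Re z-\varphi(-1/2)$. For $k\in\mathcal K$ we are left with a difference quotient of $(z-1)H_k(z)$, which is locally $O(e^{-\pi^2|k|/\alpha})$ by~\eqref{Hk} and Cauchy's estimate. So both series over $k$ converge locally uniformly.

By~\eqref{infinity}, $\tilde u(z)=O(|z|^{-3/2})$ at infinity. By~\eqref{laplace}, $\tilde u$ is the Laplace transform of the continuous function
\[
e^t\,\E r(t)-y^*e^t-\sum_{k\in\mathcal K}c_ke^{z_kt}-c_* .
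\]
Inverting along a line $\Re z=\sigma$ with $\varphi(-1/2)<\sigma<1$, we see that this function is $O(e^{\sigma t})$. All bounds are locally uniform in $r_0$, and~\eqref{expansion} follows. \qed

\section{Derivation of the trigonometric approximation}\label{app:trig}

We prove Proposition~\ref{prop:trig}. Let $u(x)=\E_x\Phi_T$. We show that $u$ is nearly periodic and analytic, and then truncate a Fourier series.

\subsection*{Approximate periodicity}
We have $u(x)=\E_x\phi(X(T-1))$ with $\phi(x)=\E_x\Phi_1$. For both kinds of $\Phi$ we have $|\phi|^2\le CW$, for the rate by Proposition~\ref{prop:stab}(iii). Parts (i) and (ii) and the Cauchy--Schwarz inequality give $|u|\le CW$ and
\begin{equation}\label{periodic}
|u(x)-u(x')|\le Ce^{-cT}(W(x)+W(x')),\qquad x-x'\in\Z^n .
\end{equation}

\subsection*{Analyticity}
Let $v=\mathcal L_Rx$ and $\rho_a(s)=\prod_jw_{aj}^{N_j(s)}$. The likelihood of the spikes in $[0,S]$ depends on $v$ only through the factor
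\[
\prod_a\exp\Big(v_aN_a(S)-e^{v_a}\int_0^S\rho_a\Big).
\]
Replace $v$ by $v+i\eta$, with $\eta$ so small that $\cos\eta_a\ge1/\beta$ for all $a$. The modulus of the new factor is the factor at the real point $(v_a+\log\cos\eta_a)_a$, multiplied by $\prod_a(\cos\eta_a)^{-N_a(S)}\le\beta^{N(S)}$.

Take $S=2T$ if $\Phi$ is bounded, and $S=T$ if $\Phi_T=e^{v_a}\rho_a(T)$ is a rate. By Proposition~\ref{prop:stab}(iii), the integral defining $u$ converges absolutely, with bound $Ce^{CT}$, on a fixed complex neighbourhood of $[0,2]^n$. Its integrand is holomorphic, and hence so is $u$. Cauchy's estimate gives
\[
|\partial_a^ju|\le Ce^{CT}C^jj!\quad\text{on }[0,2]^n .
\]

\subsection*{Truncation}
We use a cut-off function of Ehrenpreis type~\cite{Hor83}. Put $l=T+n$, and let $g$ be the convolution of the indicator of $[0,1]^n$ with $l$ copies of the uniform density on $[0,1/l]^n$. Then $g\ge0$ is continuous and supported in $[0,2]^n$, its integer translates sum to one, and $|\partial_a^jg|\le(2l)^j$ almost everywhere for $j\le l$.

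The function $F(x)=\sum_{j\in\Z^n}(gu)(x+j)$ is continuous and periodic, and $|u-F|\le Ce^{-cT}W$ by~\eqref{periodic}. Its Fourier coefficients $f_k=\int gu\,\overline{e_k}$ are bounded by $C$. For $k\neq0$, integrate by parts $l$ times in a direction $a$ with $|k_a|=|k|$. Leibniz's rule gives
\[
|f_k|\le(C_1T/|k|)^{T+n},
\]
with $C_1$ independent of $T$ and $\Phi$. For an integer $B\ge e^2C_1$ it follows that
\[
\sum_{|k|>BT}|f_k|\le CT^n(C_1/B)^T\le Ce^{-T}.
\]
This completes the proof. \qed

\end{document}
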